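# How Many Rounds Does Guardrail Retraining Need? The Optimal Convex Loss for Learning from Accumulated Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to harden a guardrail is to let a generator find prompts that it misclassifies, add them to the training set, and retrain from scratch. We determine how many rounds this loop needs when the loss and the regularizer are chosen as well as possible. For a guard that is affine in $d\ge3$ parameters, and data separable with margin $\gamma\le d^{-2}$, the worst-case answer is

$$\exp\Big(\Theta\big(\sqrt{\log d\cdot\log(1/\gamma)}\big)\Big).$$

The lower bound holds for every nonincreasing convex margin loss, every convex regularizer and every convex body of parameters. No such rule converges linearly, although algorithms with $O(d\log(1/\gamma))$ rounds exist. The upper bound is attained by maximizing the sum of a small power of the margins. It holds against arbitrary generators and is $\gamma^{-o(1)}$ whenever $d=\gamma^{-o(1)}$. Cross-entropy needs $\gamma^{-\Omega(1)}$ rounds at every temperature and with every convex regularizer.

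## 1 INTRODUCTION

Guardrail models screen the inputs and outputs of language models. They are often trained in rounds: an adversary looks for mistakes, the mistakes join the training set, and a new guard is fitted to everything collected so far (Dinan et al., 2019; Ziegler et al., 2022). Rounds are expensive, so it matters how many are needed.

Deng et al. (2025) formulate this process as a game between a classifier and a generator with a KL penalty of weight $\beta$. They prove that exact best responses converge linearly when $\beta$ is large. The algorithm they deploy is different. It uses $\beta=0.01$, accumulates the misclassified samples, and retrains from scratch with cross-entropy. Their theorem does not cover that loop.

This leaves a basic question: *can retraining on accumulated mistakes converge linearly, and if it cannot, which loss makes it fastest?* Here linear convergence means that the number of rounds is proportional to the number of bits of precision, $\log(1/\gamma)$, needed to separate the data.

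We answer both parts for guards that are affine in their parameters.

- **A lower bound for all convex rules.** Every loss and regularizer can be forced to take $\exp(\Omega(\sqrt{\log d\log(1/\gamma)}))$ rounds. Already for $d=3$, this exceeds every power of $\log(1/\gamma)$.
- **A matching loss.** The loss $-s^q$, with $q=\frac12\sqrt{\log d/\log(1/\gamma)}$, attains this rate. To our knowledge, it is the first rule that keeps all counterexamples at equal weight and needs $\gamma^{-o(1)}$ rounds throughout the range $d=\gamma^{-o(1)}$.
- **A separation from standard losses.** The cross-entropy, exponential and hinge losses need polynomially many rounds in $1/\gamma$, however they are tuned.
- **Consequences for the game.** The upper bound allows seed data and batches, and yields an exact equilibrium for every $\beta$.

## 2 RELATED WORK

**Two-Player Safety Training.** Besides the work above, recent systems train attackers and defenders jointly by reinforcement learning (Bullwinkel et al., 2026; Wallace et al., 2026). The classifier's side of our loop is also known as hard-example mining. Felzenszwalb et al. (2010) prove finite termination for a version of it.

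**Learning from Counterexamples.** The perceptron makes $O(\gamma^{-2})$ mistakes in Euclidean geometry (Novikoff, 1962). Maass and Turán (1994) obtain logarithmic dependence on precision through convex feasibility algorithms. For example, the centroid of the consistent parameters makes $O(d\log(1/\gamma))$ mistakes, by the inequality of Grünbaum (1960). Braverman et al. (2026) study general hypothesis classes under restricted counterexample generators. These results leave the learner free. We ask what is possible when it must minimize a convex empirical loss.

**Cutting-Plane Methods.** Retraining with the loss $-\log s$ is the analytic center cutting-plane method. Goffin, Luo and Ye (1996) bound its complexity at accuracy $\varepsilon$ by $\widetilde O(d^2/\varepsilon^2)$; see also Nesterov (1995), and Ye (1997) for multiple cuts. Polylogarithmic dependence on $1/\varepsilon$ is available by discarding or reweighting cuts (Atkinson and Vaidya, 1995; Vaidya, 1996). Our theorem optimizes over the whole family of equal-weight convex objectives.

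We borrow from Goffin, Luo and Ye the use of the optimal objective value as a potential. The determinant argument in Lemma 5 is familiar from the second-order perceptron (Cesa-Bianchi et al., 2005). Powers of predicted probabilities have been used as losses for a different purpose, robustness to label noise (Zhang and Sabuncu, 2018).

## 3 PROBLEM SETTING AND PRELIMINARIES

**Guardrail Models.** A guard scores a prompt $x$ by $f_0(x)+\langle\theta,\phi(x)\rangle$. The base score $f_0$ and the features $\phi$ are frozen. The parameter $\theta$ lies in a convex body $\Theta\subset\mathbb R^d$, meaning a compact convex set with nonempty interior. This covers bounded linear heads and linearized fine-tuning.

We identify a prompt $x$ with label $y\in\{\pm1\}$ with its margin function

$$z(\theta)=y\big(f_0(x)+\langle\theta,\phi(x)\rangle\big).$$

After normalization, an *example* is any affine function $z$ with $|z|\le1$ on $\Theta$. It is a *mistake* of $\theta$ if $z(\theta)\le0$. A set of examples is *$\gamma$-separable* if some $\theta^*\in\Theta$ has $z(\theta^*)\ge\gamma$ for all of them.

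**Retraining Rules.** A *rule* is a pair $(\ell,R)$ of lower semicontinuous convex functions with values in $(-\infty,\infty]$. The loss $\ell$ is nonincreasing on $\mathbb R$ and finite on $(0,\infty)$. The regularizer $R$ is finite on the interior of $\Theta$. Both may depend on $\Theta$ and $\gamma$. After $t$ examples, the guard is

$$\theta_t\in\arg\min_{\theta\in\Theta}F_t(\theta),\qquad F_t(\theta)=R(\theta)+\sum_{i\le t}\ell(z_i(\theta)).$$

The minimum is finite and attained whenever the examples are $\gamma$-separable.

**Definition (Round Complexity).** A *play* is a sequence $\theta_0,z_1,\theta_1,\dots,z_T,\theta_T$ of such minimizers and $\gamma$-separable examples, in which each $z_t$ is a mistake of $\theta_{t-1}$. We write $N(\ell,R)$ for the supremum of $T$ over all plays.

The guarantee must hold whichever minimizer is returned. Without this convention, a constant objective could hide an arbitrary algorithm in its tie-breaking.

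Throughout, $d\ge3$, $0<\gamma\le d^{-2}$, and $L=\log(1/\gamma)$.

## 4 METHOD

### 4.1 The Retraining Loop: Optimal Number of Rounds

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every convex body $\Theta\subset\mathbb R^d$,*

$$\exp\big(c\sqrt{L\log d}\big)\ \le\ \min_{(\ell,R)}N(\ell,R)\ \le\ \exp\big(C\sqrt{L\log d}\big).$$

The usual losses are far from this optimum.

**Theorem 2.** *Let $\ell(s)$ be $\log(1+e^{-\tau s})$, $e^{-\tau s}$ or $\max(0,1-\tau s)$. For every $\tau>0$ and every regularizer, $N(\ell,R)\ge\gamma^{-1/8}/64$.*

**Discussion.** Call $w(s)=s|\ell'(s)|$ the *influence* of an example with margin $s$. A rule can be slow in two ways.

If influence varies greatly across scales, the generator plants one influential example. It then supplies mistakes of low influence, and many of them are needed to move the guard. This gives Theorem 2.

If influence varies little, the generator works in stages. Each stage moves the guard to a region where all earlier examples have tiny margins. The new examples must outweigh all the old ones, so the dataset grows geometrically.

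For the loss $-s^q$, these two effects cost $\gamma^{-O(q)}$ and $d^{O(1/q)}$ respectively. Balancing them gives the rate in Theorem 1, and the lower bound shows that no other loss does better. The proofs are in Appendix A.

### 4.2 The Retraining Loop: An Optimal Algorithm

The algorithm follows the accumulate-and-retrain procedure of Deng et al., with a different loss. It corresponds to $R=0$ and $\ell(s)=-s^q$ for $s\ge0$, with $\ell(s)=\infty$ for $s<0$.

> **Algorithm 1: Power-Loss Retraining**
>
> **Input:** a seed set $S_0$ and the exponent $q=\frac12\sqrt{(\log d)/L}$.
>
> For $t=0,1,2,\dots$:
> 1. Let $\theta_t$ maximize $\sum_{z\in S_t}z(\theta)^q$ over $\{\theta\in\Theta: z(\theta)\ge0\text{ for all }z\in S_t\}$.
> 2. Obtain a batch $D_{t+1}$ of mistakes of $\theta_t$ from the generator. If it is empty, return $\theta_t$.
> 3. Set $S_{t+1}=S_t\cup D_{t+1}$, keeping multiplicities.

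**Theorem 3.** *Suppose that the seed set and each batch contain at most $B$ examples, and that all examples together are $\gamma$-separable. Against any generator, Algorithm 1 stops with at most $B\log(2B)\exp(C\sqrt{L\log d})$ examples, for an absolute constant $C$.*

Taking $B=1$ and no seeds gives the upper bound in Theorem 1.

Separating hyperplanes through the current guard are mistakes, so Theorem 3 also gives a cutting-plane method that never discards or reweights a cut. For a convex subset of the unit cube containing a ball of radius $\varepsilon$, it finds a feasible point in $\exp(O(\sqrt{\log d\,\log(d/\varepsilon)}))$ oracle calls.

**Consequences for the Game.** Let the reference generator $p_{\rm ref}$ be supported on a finite $\gamma$-separable set. Reward the generator for mistakes, as the practical algorithm of Deng et al. does:

$$U(\theta,\pi)=\pi\{z:z(\theta)\le0\}-\beta\,\mathrm{KL}(\pi\,\|\,p_{\rm ref}).$$

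The value of this game is zero.

**Corollary 4.** *Let $\beta>0$ and $\eta\in(0,1)$.*

1. *In the setting of Theorem 3, suppose the generator returns a mistake whenever the support contains one. Then the output of Algorithm 1 forms an exact Nash equilibrium with $p_{\rm ref}$.*
2. *For every rule, there are a reference generator and a run of $\min\{N(\ell,R),\lfloor e^{\eta/\beta}\rfloor\}$ rounds in which the generator always plays an $\eta$-best response and earns at least $1-\eta$.*

*Proof.* The output $\theta$ has no mistakes on the support. Hence $U(\theta,\pi)\le0=U(\theta,p_{\rm ref})\le U(\theta',p_{\rm ref})$ for all $\pi$ and $\theta'$.

For the second part, take a play of the stated length $T$, and let $p_{\rm ref}$ be uniform on its examples. The point mass at $z_t$ earns at least $1-\beta\log T\ge1-\eta$ against $\theta_{t-1}$. No strategy earns more than $1$. ∎

## 5 CONCLUSION

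Retraining on accumulated mistakes has its own complexity, strictly between polylogarithmic and polynomial in the inverse margin when $d$ is fixed. A power loss improves on cross-entropy from a polynomial to a subpolynomial number of rounds. Linear convergence requires a different kind of learner, such as one that discards or reweights old examples.

**Limitations.** The results concern worst-case separable data, exact minimization and a fixed regularizer. The lower bounds use the frozen base score, so they do not directly cover homogeneous heads with a trainable overall scale. In the KL game, they apply to approximate best responses. The constants are not optimized, and we make no empirical claim about fully fine-tuned networks.

# Appendix

## A Theoretical Analysis

Let $\mathbb B_r$ be the closed Euclidean ball of radius $r$ about the origin. By John's theorem (1948), an affine change of coordinates gives

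$$\mathbb B_1\subseteq\Theta\subseteq\mathbb B_d.$$

The model is invariant under such changes, so we assume this throughout. The gradient $a_z$ of every example then has norm at most $1$. Primes denote right derivatives.

### A.1 Convergence of Power-Loss Retraining

Fix the first $T$ rounds of a run of Algorithm 1, and let $m=|S_T|\ge1$. Note that $q\le1/2$. Define

$$K_t=\{\theta\in\Theta:z(\theta)\ge0\text{ for all }z\in S_t\},\qquad P_t=\sum_{z\in S_t}z(\theta_t)^q.$$

For $z\in D_t$, put $V_z=\max_{K_t}z\in[\gamma,1]$, and let $\Sigma_t=\sum_{z\in D_t}V_z^q$. Since $\theta_t\in K_{t-1}$,

$$0\le P_{t-1}-\sum_{z\in S_{t-1}}z(\theta_t)^q=\sum_{z\in D_t}z(\theta_t)^q-(P_t-P_{t-1}).\tag{1}$$

In particular, $P_t-P_{t-1}\le\Sigma_t\le B$.

Set $\zeta=(ed)^{-1/q}/(4d)$. Call round $t$ *large* if $P_t-P_{t-1}>\zeta^q\Sigma_t$.

**Lemma 5.** *The number $H$ of large rounds satisfies*

$$H\le\frac{10d}{q\zeta^2}\log\Big(1+\frac{4d^2m}{\gamma^2}\Big).$$

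*Proof.* Let

$$M_t=\frac{\gamma^q}{4d^2}\,\mathrm{Id}+\sum_{i=1}^t\sum_{z\in D_i}V_z^{q-2}a_za_z^\top.$$

Take a large round $t$ and put $u=\theta_t-\theta_{t-1}$. On $(0,V_z]$, the second derivative of $s^q$ is at most $-\frac q2V_z^{q-2}$. Since $\theta_{t-1}$ maximizes the old objective on $K_{t-1}$, strong concavity and (1) give

$$\frac q4\sum_{i=1}^{t-1}\sum_{z\in D_i}V_z^{q-2}\langle a_z,u\rangle^2\le P_{t-1}-\sum_{z\in S_{t-1}}z(\theta_t)^q\le\Sigma_t.$$

As $\|u\|\le2d$ and $\gamma^q\le\Sigma_t$, we obtain $u^\top M_{t-1}u\le5\Sigma_t/q$.

For $z\in D_t$, put $\xi_z=z(\theta_t)/V_z$. By (1), $\sum_{D_t}V_z^q\xi_z^q>\zeta^q\Sigma_t$. The power-mean inequality then gives $\sum_{D_t}V_z^q\xi_z^2>\zeta^2\Sigma_t$. Each such $z$ is a mistake of $\theta_{t-1}$, so $\langle a_z,u\rangle\ge z(\theta_t)\ge0$. Hence

$$u^\top(M_t-M_{t-1})u>\zeta^2\Sigma_t\ge\frac{q\zeta^2}5\,u^\top M_{t-1}u.$$

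Since $M_t\succeq M_{t-1}$, a large round multiplies the determinant by at least $1+q\zeta^2/5$, and no round decreases it. Finally, $\det M_T/\det M_0\le(1+4d^2m/\gamma^2)^d$. Taking logarithms proves the claim. ∎

Every $K_t$ contains $\theta^*+\frac\gamma2(\Theta-\theta^*)$, so $\operatorname{vol}K_t\ge(\gamma/2)^d\operatorname{vol}\Theta$. Group the rounds into *phases* according to the value of $\lfloor q\log(\operatorname{vol}\Theta/\operatorname{vol}K_t)\rfloor$. Each phase is an interval of rounds, and there are at most $1+qd\log(2/\gamma)$ phases.

**Lemma 6.** *If a phase ends at round $t'$, then $\zeta^q\sum_{t\text{ in the phase}}\Sigma_t\le P_{t'}/d$.*

*Proof.* Take $t$ in the phase and $z\in D_t$. Then $\operatorname{vol}K_{t'}\ge e^{-1/q}\operatorname{vol}K_t$.

Put $\alpha=e^{-1/q}/(2d)$. Shrinking $K_t$ by the factor $1-\alpha$ toward a maximizer of $z$ gives a subset on which $z\ge\alpha V_z$. The part of $K_t$ where $z<\alpha V_z$ therefore has volume at most $d\alpha\operatorname{vol}K_t\le\frac12\operatorname{vol}K_{t'}$.

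Since $z\ge0$ on $K_{t'}$, the centroid $\bar\theta$ of $K_{t'}$ satisfies $z(\bar\theta)\ge\alpha V_z/2$. Summing over the phase,

$$\sum_t\Sigma_t\le(2/\alpha)^q\sum_{z\in S_{t'}}z(\bar\theta)^q\le e(4d)^qP_{t'}.$$

By the choice of $\zeta$, we have $\zeta^qe(4d)^q=1/d$. ∎

**Proof of Theorem 3.** Consider a phase that starts after round $t_0$, ends at round $t'$, and contains $H'$ large rounds. By Lemma 6,

$$P_{t'}\le P_{t_0}+BH'+P_{t'}/d.$$

Iterate over the phases, using $P_0\le B$ and $(1-1/d)^{-1}\le e^{2/d}$. This gives

$$P_T\le B(1+H)\,e^{2/d}(2/\gamma)^{2q}\le4B(1+H)\gamma^{-2q}.$$

Evaluating the objective at $\theta^*$ gives $P_T\ge m\gamma^q$. With Lemma 5, we obtain $m\le Y\log(1+Zm)$, where

$$Y=C_1B\,d^3q^{-1}(ed)^{2/q}\gamma^{-3q},\qquad Z=4d^2/\gamma^2,$$

and $C_1$ is an absolute constant.

The inequality $\log(1+x)\le\sqrt x$ yields $m\le Y^2Z$, and hence $m\le Y\log(1+Y^2Z^2)$. Our choice of $q$ and the bound $\log d\le L$ give $Y=B\exp(O(\sqrt{L\log d}))$. The claimed bound on $m$ follows. It does not depend on $T$, so the run stops. ∎

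### A.2 Lower Bounds for Every Rule

Fix a rule with $N=N(\ell,R)<\infty$, and put $n=32N$.

**Lemma 7.** *We have $N\ge d-1$ and $N\ge\log_2(1/\gamma)-2$. Consequently, $n\ge\max\{64,21d,L\}$.*

*Proof.* For $i=1,\dots,d-1$, choose a unit vector $e_i$ orthogonal to $\theta_{i-1},e_1,\dots,e_{i-1}$, and play $\langle e_i,\cdot\rangle/d$. The point $\sum_ie_i/\sqrt{d-1}$ has margin at least $d^{-3/2}\ge\gamma$.

For the second bound, let $u$ map $\Theta$ affinely onto $[0,1]$. Maintain an interval, initially $[0,1]$, with midpoint $v$. Play whichever of $u-v$ and $v-u$ is a mistake, and keep the half on which it is nonnegative. After $T$ rounds, the midpoint of the remaining interval has margin at least $2^{-T-1}$. ∎

#### A.2.1 A Fast Rule Has Nearly Constant Influence

For $s>0$, let $w(s)=-s\ell'(s)\ge0$. Then

$$\ell(a)-\ell(b)=\int_a^bw(s)\,\frac{ds}s\qquad(0<a\le b).\tag{2}$$

Let $I=[4\gamma,n^{-2}]$. Lemmas 8–11 assume that $I$ is nonempty.

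**Lemma 8.** *Consider a play with current objective $F$ and guard $\theta$. Let $e$ be a unit vector, let $u_0\in[-\frac12,\frac12]$, and define the convex function*

$$\Phi(u)=\min\{F(p):p\in\Theta,\ \langle e,p\rangle=u\}.$$

*Suppose that $\langle e,\theta\rangle\le u_0$, and that every example played so far is at least $\gamma$ on the segment $\{ue:u_0\le u\le u_0+\frac3{16}\}$. Then $\Phi'(u_0)<8n^2w(s)$ for every $s\in I$.*

*Proof.* Suppose the conclusion fails for some $s$. Put $h=1/(8n)$, $W=s/h$ and $u_j=u_0+jh$. The function $\Phi$ is finite on $[u_0,u_0+\frac3{16}]$.

We extend the play. After $j$ extra rounds, we maintain that the guard has $e$-coordinate at most $u_j$, and that the updated function $\Phi_j$ satisfies

$$\Phi_j'(u_j)\ge(n-j)\cdot8n\,w(s).$$

This holds for $j=0$. Given it for $j<n$, let $v\le u_j$ be the guard's $e$-coordinate, and play $z=W(\langle e,\cdot\rangle-v)$. This is a mistake, and $|z|\le2dW\le16d/n\le1$ on $\Theta$.

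We have $\Phi_{j+1}(u)=\Phi_j(u)+\ell(W(u-v))$. By convexity,

$$\Phi_{j+1}'(u_{j+1})\ge\Phi_j'(u_j)+W\ell'(s)\ge(n-j-1)\cdot8n\,w(s)\ge0.$$

So some minimizer has $e$-coordinate at most $u_{j+1}$, and we take it as the next guard.

Every new example is at least $W/16\ge\gamma$ at the point $(u_0+\frac3{16})e$. The result is a play with at least $n>N$ rounds, a contradiction. ∎

**Lemma 9.** *After multiplying $\ell$ and $R$ by a common positive constant and shifting $R$ so that $\min R=0$, we have*

$$1\le w\le n^3\ \text{ on }I,\qquad R\le n^3\ \text{ on }\mathbb B_{1/2}.$$

*Proof.* Shift $R$ so that its minimum is $0$, and let $\theta_0$ be a minimizer.

First apply Lemma 8 to the empty play, with $u_0=0$ and any $e$ satisfying $\langle e,\theta_0\rangle\le0$. Here $\Phi'(0)\ge0$, so $w>0$ on $I$. Since $-\ell'$ is nonincreasing, $\inf_Iw>0$. Rescale so that this infimum is $1$.

Next let $y\in\mathbb B_{1/2}$, and let $g$ be a subgradient of $R$ at $y$. Then

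$$0\le R(y)\le\langle g,y-\theta_0\rangle.$$

If $g\ne0$, take $e=g/\|g\|$ and $u_0=\langle e,y\rangle$. Then $\langle e,\theta_0\rangle\le u_0$, and the subgradient inequality gives $\Phi'(u_0)\ge\|g\|$. By Lemma 8, $\|g\|\le8n^2$. In either case,

$$R(y)\le8n^2(d+\tfrac12)\le n^3/2.$$

Finally fix $s\in I$. Choose $e$ with $\langle e,\theta_0\rangle\ge0$, and play $z_1=-4s\langle e,\cdot\rangle$. Let $\Phi_0$ and $\Phi_1$ be the functions of Lemma 8 before and after this round. By convexity,

$$\Phi_0'(-\tfrac14)\ge4\big(\Phi_0(-\tfrac14)-\Phi_0(-\tfrac12)\big)\ge-2n^3.$$

Since $\Phi_1(u)=\Phi_0(u)+\ell(-4su)$, it follows that $\Phi_1'(-\frac14)\ge4w(s)-2n^3$.

If $\Phi_1'(-\frac14)>0$, then $\langle e,\theta_1\rangle\le-\frac14$. Lemma 8 applies with $u_0=-\frac14$, because $z_1\ge s/4\ge\gamma$ on the required segment. Thus $\Phi_1'(-\frac14)\le8n^2$ in all cases, and $w(s)\le n^3/2+2n^2\le n^3$. ∎

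**Proof of Theorem 2.** Put $\rho=(4\gamma n^2)^{-1/2}$. If $\rho<1$, then $n>\gamma^{-1/2}/2$ and we are done.

Otherwise, write $w(s)=v(\tau s)$ for the unnormalized loss. We have $\tau I=[a,a\rho^2]$ with $a=4\gamma\tau$. For the first two losses, $xe^{-x}/2\le v(x)\le xe^{-x}$.

- If $a\rho\le1$, then $v(a\rho)/v(a)\ge\rho/(2e)$.
- If $a\rho>1$, then $v(a\rho)/v(a\rho^2)\ge e^{\rho-1}/(2\rho)\ge\rho/(2e)$.

For the hinge loss, positivity of $w$ forces $v(x)=x$ on $\tau I$, which gives a ratio of $\rho^2$.

In each case Lemma 9 yields $n^3\ge\rho/(2e)$. Hence $n\ge\gamma^{-1/8}/2$. ∎

#### A.2.2 Two Properties of the Minimizer

From now on we use the normalization of Lemma 9, which does not change the plays. Write $F_t^*=\min F_t$, so that $F_0^*=0$.

**Lemma 10.** *Suppose that the examples $z_1,\dots,z_t$ of a play satisfy $|z_i|\le n^{-2}$ on $\Theta$. Let $y\in\mathbb B_{1/2}$ satisfy $z_i(y)\ge4\gamma n^5$ for all $i\le t$. Then:*

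*(a) $z_i(\theta_t)\ge z_i(y)/n^5$ for all $i\le t$.*

*(b) If $z_t(\theta_{t-1})=0$, then $F_t^*-F_{t-1}^*\le\ell(z_t(y)/n^6)+1$.*

*Proof.* (a) The directional derivative of $F_t$ at $\theta_t$ along $y-\theta_t$ is nonnegative. We bound its terms from above.

- The regularizer contributes at most $R(y)-R(\theta_t)\le n^3$.
- An example with $z_i(\theta_t)\le z_i(y)$ contributes at most $0$.
- Any other example has $z_i(\theta_t)\in(4\gamma,n^{-2}]$. It contributes at most the left limit of $w$ at $z_i(\theta_t)$, which is at most $n^3$.

Suppose that $z_i(\theta_t)<s:=z_i(y)/n^5$ for some $i$. Then $s\in I$. By convexity, this example contributes at most

$$\ell'(s)\big(z_i(y)-z_i(\theta_t)\big)\le-(n^5-1)w(s)\le-(n^5-1).$$

The whole derivative is then at most $n^3+n^4-(n^5-1)<0$, a contradiction.

(b) By (2), Lemma 9 and $L\le n$,

$$F_{t-1}(y)-F_{t-1}^*\le n^3+n\big(\ell(4\gamma)-\ell(n^{-2})\big)\le n^3+n^4L\le n^6.$$

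Evaluate $F_t$ at $\theta_{t-1}+n^{-6}(y-\theta_{t-1})$ and use the convexity of $F_{t-1}$. ∎

#### A.2.3 The Generator

Put $k=d-1\ge2$ and $\delta=n^{-30}$. Fix an integer $r\ge2$ and a scale $W$ with

$$\gamma\,\delta^{-2r-1}\le W\le\delta^{2r+2}.\tag{3}$$

The generator plays $rk$ stages.

**Stage 1.** For $i=1,\dots,k$, choose a unit vector $e_i$ orthogonal to $\theta_{i-1},e_1,\dots,e_{i-1}$. Define the linear function $x_i=n\langle e_i,\cdot\rangle$ and play $Wx_i$. We call these $k$ examples the *walls*.

For $j>k$, define $x_j=x_{j-k}/\delta^2$. Thus the same $k$ coordinates are reused cyclically at finer scales, and every $x_j$ is a positive multiple of a wall.

**Stage $j\ge2$.** While the current guard $\theta$ satisfies $x_{j-1}(\theta)>\delta$, play

$$z=W\big[x_j+b(\delta^2-x_{j-1})\big],\qquad b=\frac{x_j(\theta)}{x_{j-1}(\theta)-\delta^2}.$$

Every example, including each wall, vanishes at the guard against which it is played. Call a point of $\Theta$ *feasible* if all examples played so far are nonnegative there.

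**Lemma 11.** *This strategy produces a play and completes all $rk$ stages. Every guard is feasible, and every coefficient satisfies $0\le b\le n^{13}/\delta$. For $i\ge1$, once stage $i+1$ is over,*

$$x_i(p)\le n^6\delta\quad\text{for every feasible }p.\tag{4}$$

*Moreover, with $\sigma=Wn^{-7}$, at every round $t$,*

$$\sum_{i\le t}\big[\ell(z_i(\theta_t))-\ell(\sigma)\big]\le0.\tag{5}$$

*Proof.* We use induction on the rounds. Suppose the walls have been played, we are in or at the end of stage $j$, and all coefficients so far obey the stated bound.

*Step 1: the examples are legal.* For $i\le rk$, we have $|x_i|\le n^2\delta^{-2(r-1)}\le\delta^{1-2r}$ on $\Theta$. By (3), every example therefore satisfies $|z|\le W\delta^{-2r-1}\le n^{-2}$.

Let $y_j\in\operatorname{span}(e_1,\dots,e_k)$ be the point with

$$x_j=x_{j+1}=\dots=x_{j+k-1}=\tfrac12.$$

It lies in $\mathbb B_{1/2}$, and every $x_i(y_j)$ is positive. It has $x_i(y_j)\le\delta^2/2$ for $i<j$, and $x_i(y_j)\ge\delta^{2r}/2$ for $i\le\max(j,k)$. Hence every example played so far satisfies

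$$z(y_j)\ge W\delta^{2r}/2\ge8\gamma n^5,$$

and those of stage $j$ satisfy $z(y_j)\ge W/2$. This includes the walls when $j=1$.

The examples are therefore $\gamma$-separable. By Lemma 10(a), the current guard $\theta$ is feasible.

*Step 2: the guard controls all feasible points.* Let $p$ be feasible. The origin is feasible, so $p/(2d)$ is feasible and lies in $\mathbb B_{1/2}$. Lemma 10(a) applies to $y=\frac12\big(y_j+p/(2d)\big)$. Used for the walls, it gives

$$x_i(p)\le4d\,x_i(y)\le4dn^5x_i(\theta)\le n^6x_i(\theta)\qquad\text{for all }i.$$

At the end of stage $i+1$ we have $x_i(\theta)\le\delta$. The feasible set only shrinks afterward, so (4) follows.

*Step 3: each completed stage contains a steep example.* Consider the end of stage $i+1$. Let $p\in\operatorname{span}(e_1,\dots,e_k)$ be the point with

$$x_i=2n^6\delta,\qquad x_{i+1}=1,\qquad x_h=0\quad(i+2\le h\le i+k-1).$$

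It lies in $\Theta$. It has $x_h(p)\ge0$ for all $h$, and $x_h(p)\le\delta^2$ for $h<i$. All examples of stages $1,\dots,i$ are therefore nonnegative at $p$.

By (4), $p$ is not feasible. So some example of stage $i+1$ is negative at $p$, which forces its coefficient to satisfy $b>1/(2n^6\delta)$. From then on, every feasible point obeys

$$x_i\le\delta^2+2n^6\delta\,x_{i+1}.\tag{6}$$

*Step 4: the next coefficient obeys the bound.* Suppose the next example belongs to stage $j\ge2$, and evaluate all functions at the current guard. Since $x_{j-1}>\delta$ and $x_j\ge0$, we have $0\le b\le2x_j/x_{j-1}$.

If $j\le k$, then $x_j\le n^2$, so $b\le2n^2/\delta$.

If $j>k$, put $i=j-k$. Stage $i+1$ is over, so (6) gives $x_j\le1+2n^6x_{i+1}/\delta$. When $k=2$, we have $x_{i+1}=x_{j-1}$. When $k\ge3$, stage $i+2$ is also over, so (4) gives $x_{i+1}\le n^6\delta\le n^6x_{j-1}$. In both cases,

$$b\le2/\delta+4n^{12}/\delta\le n^{13}/\delta.$$

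This completes the induction. A play has at most $N$ rounds, so every stage ends.

*Step 5: the objective grows slowly.* For a round $t$ in stage $j$, apply Lemma 10(b) with $y_j$. By (2) and $w\ge1$ on $I$,

$$F_t^*-F_{t-1}^*\le\ell\big(W/(2n^6)\big)+1\le\ell(\sigma)-\log(n/2)+1\le\ell(\sigma).$$

Summing gives $F_t^*\le t\,\ell(\sigma)$. Since $R\ge0$, (5) follows. ∎

#### A.2.4 Counting the Rounds

**Proof of the lower bound in Theorem 1.** Suppose, for a contradiction, that

$$(\log n)^2<\frac{L\log d}{20000}.$$

Since $n\ge d$, this implies $L>20000\log n$. In particular, $I$ is nonempty. Set

$$r=\Big\lfloor\frac L{300\log n}\Big\rfloor\ge2,\qquad Q=n^{3/r}.$$

*Choice of scale.* For $0\le m\le5r$, define

$$W_m=\gamma\,\delta^{-2r-1}n^{9m},\qquad\sigma_m=W_mn^{-7},\qquad A_m=\ell(\sigma_mn^{-9})-\ell(\sigma_m).$$

Since $\gamma\le n^{-300r}$, each $W_m$ satisfies (3), and each interval $[\sigma_mn^{-9},\sigma_m]$ lies in $I$. By (2) and Lemma 9,

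$$9\log n\le A_m\le9n^3\log n.$$

Start at $m=0$. Whenever one of $A_{m+1},\dots,A_{m+5}$ exceeds $QA_m$, move to its index. A total of $r$ moves would multiply $A_m$ by more than $n^3$, which is impossible. So we stop at some $m\le5(r-1)$, where

$$\ell(\sigma_m)-\ell(\sigma_mn^{45})=A_{m+1}+\dots+A_{m+5}\le5QA_m.\tag{7}$$

Run the generator with $W=W_m$, so that $\sigma=\sigma_m$.

*Growth of the dataset.* Let $T_j$ be the number of rounds played by the end of stage $j$. Fix $k\le j<rk$, and consider the guard at the end of stage $j+1$.

By (4), each wall has margin at most $Wn^6\delta\le\sigma n^{-9}$. An example of stage $h$, with $2\le h\le j$, has margin at most

$$W(x_h+b\delta^2)\le W(n^6+n^{13})\delta\le\sigma n^{-9}.$$

So each of these $T_j$ examples contributes at least $A_m$ to the sum in (5).

Again by (4), $x_{j+1}=x_{j+1-k}/\delta^2\le n^6/\delta$. An example of stage $j+1$ therefore has margin at most $Wn^{37}\le\sigma n^{45}$. By (7), it contributes at least $-5QA_m$.

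Inequality (5) now gives $T_jA_m\le5QA_m(T_{j+1}-T_j)$, that is,

$$T_{j+1}\ge\Big(1+\frac1{5Q}\Big)T_j.$$

Since $T_k\ge1$ and $T_{rk}\le N$,

$$\log N\ge\frac{(r-1)(d-1)}{10Q}\ge\frac{rd}{30Q}.\tag{8}$$

*The contradiction.* Our assumption gives

$$r\ge\frac L{600\log n}>\frac{33\log n}{\log d}.$$

Hence $Q\le\sqrt d$. Since $\sqrt d\ge\log d$, inequality (8) yields

$$\log N\ge\frac{r\sqrt d}{30}>\log n,$$

which is false.

Thus $\log n\ge\sqrt{L\log d/20000}$. Finally, $N\ge2$ gives $n=32N\le N^6$, and so

$$N(\ell,R)\ge\exp\Big(\tfrac1{850}\sqrt{L\log d}\Big).$$

Together with Theorem 3, this proves Theorem 1. ∎
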